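\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{pstatement}{\sc Problem Statement}
\allowdisplaybreaks

\title{\LARGE \bf Optimal disturbance exponents for fully actuated adaptive agents\\ with analytic uncertainties and centralized advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

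\begin{document}
\maketitle

\begin{abstract}
A fully actuated discrete time agent, which must track every reference in a given box, is considered. Its bounded matched uncertainty is an analytic function of the state and of unknown parameters, which may enter nonlinearly, plus an unmodeled disturbance of unknown ultimate size $s$. The agent has finite order and tame (o-minimal) equations. A center with unlimited memory may advise it over a link. We determine the supremum of the exponents $\alpha$ for which the worst-case ultimate tracking error can be made $O(s^\alpha)$. It is $1/\kappa$ if the link is absent or lossy, $1/\kappa_0$ over reliable links of finite rate, and $1$ over a reliable analog link, where $\kappa\geq\kappa_0\geq1$ are rational invariants of the uncertainty model. Given enough room and control authority, hard constraints are satisfied. For a scalar agent, $\kappa_0$ is at least the number of independent parameters, and a Gaussian network with $n$ unknown weights and $n$ unknown centers has optimal error of exact order $s^{1/(2n)}$ at every finite rate.
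\end{abstract}

\section{Introduction}
Teams of field robots, and perhaps the arms of an octopus, divide their work between a well equipped center and modest local controllers that are joined to it by a narrow link. Mishra, Wang, Gazzola and Chowdhary \cite{source} turned this division into a control architecture. A centralized model predictive controller (MPC) plans for the nominal dynamics, and each agent cancels its own matched uncertainty by adaptation. The premise is that the center need not know the local uncertainties and the agent need not be large. We ask what this premise costs.

\par Convergence is established in \cite{source} for uncertainties that are exact linear combinations of known features. Features leave a residual in practice, even when they are trained \cite{deepMPC}. The quantity of interest is then the gain from this unmodeled disturbance to the tracking error. The input-to-state stability (ISS) estimate of \cite{source} does not bound this gain, because its input is the cancellation error itself.

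\par Small disturbances can cause large recurrent bursts in adaptive systems that lack excitation \cite{anderson}. The closest earlier work is that of Tsakalis \cite{tsakalis}, who derived worst-case lower bounds for a wide class of estimation algorithms. Dead zones suppress bursts, but they require a disturbance bound and give up exact convergence \cite{peterson}. Recent designs provide convolution bounds on the state \cite{shahab}, cumulative error bounds for adaptive MPC \cite{kohler}, or regulation to a prescribed ball in continuous time \cite{dads}. These results concern particular algorithms. Limits that hold for all controllers are known for adaptive stabilization \cite{xieguo,liu}, for the peak of a scalar linear system \cite{ho}, and for stabilization over digital links \cite{nair,okano}. They do not say how fast the tracking error can vanish with the disturbance.

\par We answer this question for fully actuated agents with arbitrary analytic uncertainty models, including neural networks with analytic activations in which every layer is unknown. The answer depends on the smallest disturbance that can hide a model error of size at least $a$ from an agent that stays within distance $a$ of a point. In the worst case this disturbance has order $a^\kappa$. For model errors of size exactly $a$ it has order $a^{\kappa_0}$.

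\par For this class of plants and worst-case references, we contribute: \textit{(a)} a lower bound of order $s^{1/\kappa}$ for every tame agent of finite order with an absent or lossy link, and of order $s^{1/\kappa_0}$ with any reliable link of finite rate; \textit{(b)} controllers that achieve every smaller exponent under hard constraints; \textit{(c)} the values of $\kappa$ and $\kappa_0$ for standard models. The two invariants coincide for linearly parametrized models, where no finite data rate improves the exponent. For nonlinear parametrizations their ratio can be arbitrarily large.

\par Several tools are borrowed. The lower bound uses the locking sequences of Blum and Blum \cite{blum}. The controller uses cyclic search through models \cite{fu}, nested confidence sets in the spirit of Lepski \cite{lepski}, probing where two models disagree \cite{seung}, and analog computation \cite{siegelmann}. The main additional step is that an arbitrarily long list of models, one per disturbance level, can be compressed to a bounded list or refuted by a small probe.

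\par Section \ref{s:setup} states the problem and Section \ref{s:hidden} introduces the invariants. Section \ref{s:limits} contains the lower bounds, and Section \ref{s:algorithm} the algorithm and its guarantees. Examples follow in Section \ref{s:examples} and closing comments in Section \ref{s:epilogue}. Auxiliary results are proved in the appendix.

\section{Problem setup}\label{s:setup}
We write $\norm{\cdot}$ for the Euclidean norm and $\ball(x,a)$ for the closed ball of radius $a$ about $x$. A set or map is \emph{subanalytic} if it can be defined by a finite formula built from real constants, arithmetic, inequalities, logical connectives, quantifiers over $\R$, and analytic functions restricted to compact boxes. It is \emph{tame} if the formula may also use $\exp$ on all of $\R$. These are the o-minimal structures $\R_{\mathrm{an}}$ and $\R_{\mathrm{an,exp}}$ \cite{vdd}. Tame maps need not be continuous.

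\par Consider the system
\begin{equation}\label{e:system}
x_{t+1}=f(x_t)+g(x_t)u_t+y_t,\quad y_t=h(x_t,\theta)+w_t,
\end{equation}
with an unknown parameter $\theta\in\Theta\subset\R^q$ and an unmodeled disturbance $w_t$, where
\begin{enumerate}[leftmargin=*, nosep, label=(1-\alph*)]
\item the constraints are $x_t\in\X\subset\R^d$ and $u_t\in\mathbb{U}\subset\R^d$, references take values in $\X_r$, and $\X,\X_r,\Theta$ are compact boxes with nonempty interiors;
\item $f$ and $g$ are known and tame, and $g(x)$ is invertible, so that $y_t$ is matched;
\item $h$ is known, extends analytically to a neighborhood of $\X\times\Theta$, and is not independent of $\theta$;
\item units are chosen so that $\norm{h}\leq1$ and $\norm{y_t}\leq1$;
\item \label{a:room} $\X_r+\ball(0,3)\subset\X$, and $g(x)^{-1}(v-f(x))\in\mathbb{U}$ for all $x,v\in\X$.
\end{enumerate}
These assumptions hold throughout. Let $L_h$ be a Lipschitz constant of $h$ on $\X\times\Theta$. To cover controllers that violate the constraints, we put $h=0$ for $x\notin\X$.

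\par The planner issues an arbitrary reference $r_t\in\X_r$ and announces the plan $\mathbf{r}_t\Let(r_t,\dots,r_{t+N})$, where $N\geq1$ is the horizon. As in \cite{source}, the control splits as $u_t=u_t^m+u_t^a$, here with $u_t^m\Let g(x_t)^{-1}(r_{t+1}-f(x_t))$. With $v_t\Let f(x_t)+g(x_t)u_t$ the dynamics read $x_{t+1}=v_t+y_t$. Thus the \emph{sample} $(x_t,y_t)$ is known at time $t+1$.

\par A \emph{finite-order agent} is a controller
\begin{equation}\label{e:agent}
(z_{t+1},v_t)=F(z_t,x_t,\mathbf{r}_t,m_t),
\end{equation}
where $F$ is tame, $z_t$ has any finite dimension, and $z_0$ and $x_0\in\X$ are fixed. The \emph{advice} $m_t$ comes from the center. It is an arbitrary function of the closed-loop history up to $x_t$ and $\mathbf{r}_t$; the center is not told $\theta$. The plan is always available to the agent, whereas the link that carries the advice is
\begin{itemize}[leftmargin=*, nosep]
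\item \emph{absent} if $m_t=0$;
\item \emph{lossy} if $m_t$ is a real vector, but up to $N+1$ consecutive messages may be lost, that is, replaced by $0$;
\item \emph{digital} if $m_t$ lies in a finite set $\mathcal{M}$ and is never lost;
\item \emph{analog} if $m_t$ is a real vector and is never lost.
\end{itemize}
The \emph{gain} of the closed loop is
\begin{equation}\label{e:gain}
G(s)\Let\sup\ \limsup_{t\to\infty}\norm{x_t-r_t}.
\end{equation}
The supremum is over references, losses, parameters, and disturbances with $\norm{y_t}\leq1$ for all $t$ and $\norm{w_t}\leq s$ for all large $t$.

\begin{remark}
The class \eqref{e:agent} contains gradient and least squares laws with projections, dead zones, resets and finite data buffers. It also contains their combinations with any tracking MPC whose data and tie-breaking rule are tame. If such a closed loop without a link has asymptotic gain $\gamma$ from $w$ to $x-r$, for all references, parameters and initial states, then $G\leq\gamma$. Lower bounds on $G$ are therefore lower bounds on ISS gains.
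\end{remark}

\begin{pstatement}
For each type of link, find the supremum of the exponents $\alpha$ for which some finite-order agent and some center achieve $G(s)=O(s^\alpha)$ as $s\to0$.
\end{pstatement}

\section{Hidden model errors}\label{s:hidden}
For $\theta,\theta'\in\Theta$, $x\in\X_r$ and $0<a\leq1$, define the global and local distances
\begin{align*}
D(\theta,\theta')&\Let\max_{\xi\in\X}\norm{h(\xi,\theta)-h(\xi,\theta')},\\
\omega(\theta,\theta';x,a)&\Let\max_{\xi\in\ball(x,a)}\norm{h(\xi,\theta)-h(\xi,\theta')}.
\end{align*}
Since $\Theta$ is connected, there is $a_0\in(0,1]$ such that $D(\theta,\cdot)$ takes every value in $[0,a_0]$ for every $\theta$. For $0<a\leq a_0$ let
\begin{align*}
\mu(\theta,x,a)&\Let\min\{\omega(\theta,\theta';x,a)\mid D(\theta,\theta')\geq a\},\\
\mu_0(\theta,x,a)&\Let\min\{\omega(\theta,\theta';x,a)\mid D(\theta,\theta')=a\}.
\end{align*}
Both functions are subanalytic. Compactness and the identity theorem give $0<\mu\leq\mu_0\leq a$.

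\par We use the following known facts.
\begin{enumerate}[leftmargin=*, nosep, label=(F\arabic*)]
\item \label{f:power} If $\Phi(z,a)>0$ is subanalytic for $0<a\leq a_0$, there is a finite set of rationals such that, for each $z$, $\Phi(z,a)/a^\rho$ has a finite positive limit as $a\to0$ for some $\rho$ in that set \cite{miller}.
\item \label{f:curve} If $p$ lies in the closure of a subanalytic set, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=p$ and $\gamma(\tau)$ in the set for $\tau>0$ \cite{vdd}.
\item \label{f:cells} A subanalytic function on a nonempty compact set is continuous outside a compact subanalytic subset of smaller dimension. The fibers of a subanalytic set have a uniformly bounded number of connected components \cite{vdd}.
\item \label{f:vc} For a tame set there is $\nu$ such that its fibers cut out at most $(l+1)^\nu$ different subsets of any set of $l$ points \cite{laskowski,sauer}.
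\end{enumerate}
By \ref{f:power}, the numbers
\begin{equation}\label{e:kappa}
\kappa\Let\max_{\theta,x}\lim_{a\to0}\frac{\log\mu}{\log a},\qquad
\kappa_0\Let\max_{\theta,x}\lim_{a\to0}\frac{\log\mu_0}{\log a}
\end{equation}
exist, are rational, and satisfy $\kappa\geq\kappa_0\geq1$. The maxima are over $\Theta\times\X_r$. We call the model \emph{uniform} if there are $c,a'>0$ such that $\mu(\theta,x,a)\geq ca^\kappa$ for all $\theta,x$ and all $a\leq a'$. Uniformity can fail (Example \ref{ex:nonuniform}).

\par An error that is hidden at one scale is hidden at all larger scales. This is a standard argument in the style of \cite{campanato}.
\begin{lemma}\label{l:scale}
For $k\geq1$ and $C>0$ there is $C'$ such that $\omega(\theta,\theta';x,b)\leq Cb^k$ implies $\omega(\theta,\theta';x,a)\leq C'a^k$ for all $a\in[b,1]$.
\end{lemma}

\par The lower bounds use models that are hidden at one point and visible at nearby points.
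\begin{lemma}\label{l:arc}
Let $k\in\{\kappa,\kappa_0\}$. There are $\theta^*\in\Theta$, $x^*\in\X_r$, $C_0>0$, a dense set $\Xi\subset\X_r$, and parameters $\vartheta(a)\in\Theta$ for all small $a>0$, such that
\begin{enumerate}[leftmargin=*, nosep, label=(\roman*)]
\item $\omega(\theta^*,\vartheta(b);x^*,a)\leq C_0a^k$ whenever $b\leq a\leq1$;
\item $\liminf_{a\to0}\norm{h(\xi,\vartheta(a))-h(\xi,\theta^*)}/a>0$ for $\xi\in\Xi$;
\item $D(\theta^*,\vartheta(a))=a$ if $k=\kappa_0$.
\end{enumerate}
\end{lemma}

\par The upper bounds use the scales
\begin{equation}\label{e:scales}
a_{j+1}=a_j^\lambda,\qquad s_j=a_j^k,\qquad j=1,2,\dots,
\end{equation}
with rational $k,\lambda>1$ and small $a_1$. On these scales the pointwise exponents \eqref{e:kappa} hold uniformly, apart from boundedly many exceptions.
\begin{lemma}\label{l:critical}
Let $k>\kappa_0$. There is an integer $B_0\geq1$ such that the following holds for every $C>0$, once $a_1$ is small enough. For each $(\theta,x)\in\Theta\times\X_r$ there are at most $B_0$ \emph{critical} indices, and a set $\mathcal{C}$ of at most $B_0$ parameters, such that for all other indices $j$ and all $\theta'\in\Theta$,
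\[
\omega(\theta,\theta';x,a_j)\leq Ca_j^k\ \Longrightarrow\ \min_{\theta''\in\mathcal{C}}D(\theta',\theta'')\leq a_j.
\]
If $k>\kappa$, one can take $\mathcal{C}=\{\theta\}$.
\end{lemma}
\par Lemmas \ref{l:scale}--\ref{l:critical} are proved in the appendix.

\section{Limits of centralized advice}\label{s:limits}
A controller cannot know whether its old data were corrupted by a disturbance that has since died out. It must therefore stay ready to act on different models for different disturbance levels. A finite-order agent cannot do this for arbitrarily many levels.

\begin{theorem}\label{t:lower}
Consider \eqref{e:system} with any finite-order agent, any center and any horizon.
\begin{enumerate}[leftmargin=*, nosep, label=(\alph*)]
\item If the link is absent or lossy, $\liminf_{s\to0}G(s)/s^{1/\kappa}>0$.
\item If the link is digital, $\liminf_{s\to0}G(s)/s^{1/\kappa_0}>0$.
\end{enumerate}
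\end{theorem}
\begin{proof}
Put $k=\kappa$ and $K=1$ in case (a). Put $k=\kappa_0$ and $K=|\mathcal{M}|^{N+1}$ in case (b). Apply Lemma \ref{l:arc} and let $s(a)\Let3C_0a^k$. If the claim fails, there are a sequence $\mathcal{A}$ of scales tending to $0$ and numbers $E(a)>G(s(a))$ with $E(a)/a\to0$ along $\mathcal{A}$.

\emph{Step 1: options.} For $j=1,2,\dots$ we choose a point $\xi_j$ and $K+1$ options, each a pair $(\theta,a)$. Let $b$ be the smallest scale chosen at earlier stages, with $b=1$ for $j=1$. Take $\xi_j\in\Xi\cap\ball(x^*,b/2)$ and write $\delta(a)\Let\norm{h(\xi_j,\vartheta(a))-h(\xi_j,\theta^*)}$. By Lemma \ref{l:arc}(ii), all small $a\in\mathcal{A}$ satisfy
\begin{equation}\label{e:small}
s(a)\leq\tfrac13s(b),\quad E(a)\leq\tfrac12a,\quad(1+L_h)E(a)\leq\tfrac13\delta(a).
\end{equation}
Choose such scales $b_1>\dots>b_K$ with $\delta(b_{i+1})<\delta(b_i)/2$. If $K>1$, this is possible by Lemma \ref{l:arc}(iii). The options are $(\vartheta(b_i),b_i)$ for $i\leq K$, and $(\theta^*,b_K)$. The \emph{target} of an option $(\theta,a)$ is
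\[
\ball\big(x^*-h(\xi_j,\theta),\,(1+L_h)E(a)\big).
\]
The $K+1$ targets of stage $j$ are disjoint. Indeed, the distances of their points from $x^*-h(\xi_j,\theta^*)$ lie in the disjoint intervals $[\frac23\delta(b_i),\frac43\delta(b_i)]$ and $[0,\frac13\delta(b_K)]$.

\emph{Step 2: locking.} Fix $n$ and one option $(\theta_j,a_j)$ at each stage $j\leq n$. Write $s_j=s(a_j)$ and $E_j=E(a_j)$. \emph{Block} $j$ is the reference segment made of $N+1$ copies of $x^*$ followed by $\xi_j$. On a lossy link, we let all messages of a block except the first be lost. Nothing up to and including the first message of a block depends on which block it is.

A \emph{$j$-extension} of a history appends finitely many blocks with indices at least $j$, during which $\norm{y_t}\leq1$ and $\norm{y_t-h(x_t,\theta_j)}\leq s_j$. An unfinished block can always be completed with $y_t=h(x_t,\theta_j)$. A history is \emph{$j$-locked} if $\norm{x_t-r_t}\leq E_j$ at its end and throughout all its $j$-extensions. Every history has a $j$-locked $j$-extension. Otherwise we could extend it forever with errors above $E_j$ infinitely often, contradicting $G(s_j)<E_j$.

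We claim that a $(j+1)$-extension of a $j$-locked history is a $j$-extension. Suppose this holds before time $t$. Then $\norm{x_t-r_t}\leq E_j\leq a_j/2$ and $\norm{r_t-x^*}\leq a_j/2$, so $x_t\in\ball(x^*,a_j)$. By Lemma \ref{l:arc}(i), both $h(x_t,\theta_j)$ and $h(x_t,\theta_{j+1})$ are within $s_j/3$ of $h(x_t,\theta^*)$. Since $s_{j+1}\leq s_j/3$, we get $\norm{y_t-h(x_t,\theta_j)}\leq s_j$, and the claim follows by induction.

Now lock stages $1,\dots,n$ in turn. A $j$-extension of a $j$-locked history is $j$-locked. By the claim, the final history is therefore $j$-locked for every $j\leq n$. Let it end at time $T$, and put $\zeta\Let(x_T,z_T,m_T)$.

\emph{Step 3: testing.} Fix $j\leq n$ and append block $j$, with $y_t=h(x_t,\theta^*)$ for $T\leq t\leq T+N$ and $y_t=h(x_t,\theta_j)$ at $t=T+N+1$. The induction of Step 2 shows that this is a $j$-extension. At $t=T+N+1$ we thus have
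\[
\norm{x_t-\xi_j}\leq E_j,\qquad\norm{v_t+h(x_t,\theta_j)-x^*}\leq E_j.
\]
Hence $v_t$ lies in the target of the option chosen at stage $j$.

This value of $v_t$ equals $V(\zeta,\xi_j,\mathbf{m})$, where $\mathbf{m}$ lists the last $N+1$ messages received. The map $V$ is a fixed finite composition of $F$ and $h(\cdot,\theta^*)$. It is tame and does not depend on $n$, $j$ or the options. There are at most $K$ possible values of $\mathbf{m}$.

\emph{Step 4: counting.} Say that $\zeta$ \emph{serves} an option of stage $j$ if $V(\zeta,\xi_j,\mathbf{m})$ lies in its target for some $\mathbf{m}$. This is a tame relation between $\zeta$ and the triple formed by $\xi_j$ and the center and radius of the target. By \ref{f:vc}, at most $(n(K+1)+1)^\nu$ different sets of served options occur in the first $n$ stages, with $\nu$ independent of $n$.

Since the targets are disjoint, each such set has at most $K$ options per stage. By Step 3, each of the $(K+1)^n$ choices of one option per stage is contained in one of these sets. Therefore
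\[
(K+1)^n\leq K^n\,(n(K+1)+1)^\nu,
\]
which is false for large $n$.
\end{proof}

\begin{remark}
The proof also covers agents driven by a prescribed finite-dimensional signal, such as a dither or a gain schedule. One appends the next $N+2$ values of that signal to $\zeta$.
\end{remark}

\section{Algorithm and stability}\label{s:algorithm}
We treat two cases together. In case (a) there is no link and $k>\kappa$. In case (b) the link is digital and $k>\kappa_0$. We use the scales \eqref{e:scales}, with $a_1$ so small that $a_{j+1}\leq a_j/2$, and put $C_1\Let8+40L_h$.

\par A slow supervisor keeps one model $\theta_j$ for each disturbance level $s_j$, while the agent holds only a bounded number of them. We say that $i$ is \emph{in conflict} at $x$ if
\begin{equation}\label{e:conflict}
\omega(\theta_i,\theta_{i+1};x,a_i)>C_1s_i.
\end{equation}

\begin{lemma}\label{l:compress}
If $a_1$ is small enough, there is an integer $B$ with the following property. For all $n$ and $\theta_1,\dots,\theta_n\in\Theta$, there are $J\leq n$ and a nonempty set $\Sset\subset\{1,\dots,J\}$ with $|\Sset|\leq B$ such that
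\begin{enumerate}[leftmargin=*, nosep, label=(\roman*)]
\item for each $j\leq J$, some $i\in\Sset$ has $D(\theta_j,\theta_i)\leq4a_j$, and in case (a) this holds for the least $i\in\Sset$ with $i\geq j$;
\item if $J<n$, then at every $x\in\X_r$ some $i$ with $i,i+1\in\Sset$ is in conflict.
\end{enumerate}
For a uniform model, the assertion of case (a) also holds with $a_j=2^{-j}a'$ and $s_j=\eta a_j^\kappa$, for a small $\eta\in(0,1]$.
\end{lemma}
\par Lemma \ref{l:compress} is proved in the appendix.

\subsection{Supervisor}
For each $j$, fix a finite cyclic list of rational parameters that comes within $D$-distance $s_j$ of every parameter. The model $\theta_j$ starts at the head of this list. Time is divided into epochs $n=1,2,\dots$. The \emph{program} of epoch $n$ consists of $\Sset$ and $(\theta_i)_{i\in\Sset}$, obtained by applying Lemma \ref{l:compress} to the models $\theta_1,\dots,\theta_n$ held when it is prepared.

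\par Each epoch produces a \emph{report}. In case (a) it contains, for each $i\in\Sset$, a sample of the epoch with the largest misfit $\norm{y_t-h(x_t,\theta_i)}$. In case (b) it contains all samples of the epoch. On receiving report $n$, the supervisor evaluates the misfit of each reported sample to each $\theta_j$, $j\leq n$, with error at most $s_n$. If some value for $\theta_j$ exceeds $3s_j$, it advances $\theta_j$ by one place in its list.

\par Report $n$ is processed, and program $n+2$ is prepared and loaded, during epoch $n+1$. Epochs may last any finite time of at least two steps.

\subsection{Agent}
Let $\Pi_i$ be the Euclidean projection onto $\ball(h(x_t,\theta_i),4s_i)$. For $\mathcal{I}=\{i_1<\dots<i_l\}$ put $Y_{\mathcal{I}}\Let\Pi_{i_1}\circ\dots\circ\Pi_{i_l}(0)$. Each projection moves its argument toward a point of the unit ball, so $\norm{Y_{\mathcal{I}}}\leq1$. Suppose that $i\in\mathcal{I}$ and that $y_t$ lies in the balls of all smaller indices of $\mathcal{I}$. Since projections are nonexpansive,
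\begin{equation}\label{e:nested}
\norm{Y_{\mathcal{I}}-y_t}\leq4s_i+\norm{h(x_t,\theta_i)-y_t}.
\end{equation}

\par In case (a) the agent predicts $\hat y_t\Let Y_{\Sset}$. In case (b) the center computes $Y_{\{1,\dots,n\}}$ from the models behind the current program. It tells the agent which of the at most $B$ values $h(x_t,\theta_i)$, $i\in\Sset$, is closest to this vector, and that value is $\hat y_t$.

\begin{algorithm}[H]
\caption{Adaptation with a bounded list of models}
\label{a:algo}
\begin{algorithmic}[1]
\For{each epoch}
\State switch to the program of this epoch
\For{each $t$ in the epoch}
\State compute $\hat y_t$ and set $p_t=r_{t+1}$
\If{$t$ is not the last step of the epoch, and some $i$ with $i,i+1\in\Sset$ is in conflict at $r_{t+1}$}
\State take the least such $i$, and let $p_t$ maximize $\norm{h(\cdot,\theta_i)-h(\cdot,\theta_{i+1})}$ on $\ball(r_{t+1},a_i)$ \label{al:probe}
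\EndIf
\State apply $u_t=u_t^m+g(x_t)^{-1}(p_t-r_{t+1}-\hat y_t)$
\State measure $x_{t+1}$ and update the report
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:realize}
Algorithm \ref{a:algo} and its supervisor can be realized by a finite-order agent alone in case (a), and by a finite-order agent, a center and a digital link in case (b).
\end{lemma}
\par Lemma \ref{l:realize} is proved in the appendix. We can now match Theorem \ref{t:lower}.

\begin{theorem}\label{t:upper}
Consider \eqref{e:system}. In each of the following cases there are a finite-order agent, a center and a constant $C$ such that $x_t\in\X$ and $u_t\in\mathbb{U}$ for all $t$, and $G(s)\leq Cs^\alpha$ for all $s\geq0$:
\begin{enumerate}[leftmargin=*, nosep, label=(\alph*)]
\item the link is absent, and either $0<\alpha<1/\kappa$, or $\alpha=1/\kappa$ and the model is uniform;
\item $0<\alpha<1/\kappa_0$, and the link is digital with a large enough alphabet, depending on the model and on $\alpha$;
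\item the link is analog and $\alpha=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In cases (a) and (b), choose $k$ and $\lambda$ with $k\lambda\leq1/\alpha$. For $\alpha=1/\kappa$ in case (a), use instead the scales in the last sentence of Lemma \ref{l:compress}. Under Algorithm \ref{a:algo},
\begin{equation}\label{e:closed}
v_t=p_t-\hat y_t,\qquad x_{t+1}=p_t+y_t-\hat y_t.
\end{equation}
The vectors $p_t-r_{t+1}$, $y_t$ and $\hat y_t$ have norms at most $1$. The constraints follow from \ref{a:room}, and $G\leq3$.

Fix $j$, and suppose that $\norm{w_t}\leq s_j$ for all large $t$. For $i\leq j$, list $i$ contains a model whose misfit is eventually at most $2s_i$. From some epoch on, the supervisor never advances past that model. Hence $\theta_1,\dots,\theta_j$ are eventually constant. Consider an epoch $n\geq j$ whose program is prepared after their last change. Every sample in its report satisfies
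\begin{equation}\label{e:fit}
\norm{y_t-h(x_t,\theta_i)}\leq4s_i\quad\text{for } i\leq j.
\end{equation}
In case (b) this covers every sample of the epoch. In case (a) it covers every sample when $i\in\Sset$, since the worst one is reported.

We claim that throughout the epoch
\begin{align}
\norm{\hat y_t-y_t}&\leq20s_i&&\text{for } i\in\Sset,\ i\leq j,\label{e:first}\\
\norm{\hat y_t-y_t}&\leq20s_j+4a_j&&\text{if } j\leq J.\label{e:second}
\end{align}
In case (a), \eqref{e:first} follows from \eqref{e:nested} and \eqref{e:fit}. For \eqref{e:second}, take the least $i\in\Sset$ with $i\geq j$. The worst sample for $\theta_i$ is reported, so its misfit to $\theta_j$ is at most $4s_j$. By Lemma \ref{l:compress}(i), all misfits to $\theta_i$ are at most $4s_j+4a_j$, and \eqref{e:nested} applies.

In case (b), \eqref{e:nested} gives $\norm{Y_{\{1,\dots,n\}}-y_t}\leq8s_j$. Therefore
\[
\norm{\hat y_t-y_t}\leq16s_j+\min_{i\in\Sset}\norm{h(x_t,\theta_i)-y_t}.
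\]
Both claims now follow from \eqref{e:fit} and Lemma \ref{l:compress}(i).

Next, line \ref{al:probe} is never executed in this epoch with $i<j$. If it were, \eqref{e:closed} and \eqref{e:first} would give $\norm{x_{t+1}-p_t}\leq20s_i$. Then \eqref{e:conflict} would give
\[
\norm{h(x_{t+1},\theta_i)-h(x_{t+1},\theta_{i+1})}>(C_1-40L_h)s_i=8s_i.
\]
But $t+1$ belongs to the same epoch, so this contradicts \eqref{e:fit} for $i$ and $i+1$.

It follows that $\norm{p_t-r_{t+1}}\leq a_j$. It also follows that $j\leq J$. Otherwise $J<n$, and Lemma \ref{l:compress}(ii) would force line \ref{al:probe} to be executed with $i<j$ at the first step of the epoch. Since $s_j\leq a_j$, \eqref{e:closed} and \eqref{e:second} yield $\norm{x_{t+1}-r_{t+1}}\leq25a_j$.

We have shown that $G(s)\leq25a_j$ whenever $s\leq s_j$. In particular, $G(0)=0$. If $s_{j+1}<s\leq s_j$, then $a_j\leq s^{1/(k\lambda)}\leq s^\alpha$ for the scales \eqref{e:scales}, and $a_j\leq2(s/\eta)^{1/\kappa}$ for the other scales. For $s>s_1$ use $G\leq3$. This proves (a) and (b).

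For (c), take $s_j=2^{-j}$ and $p_t=r_{t+1}$. The center tests every sample against the models with $j\leq t$ and sends $\hat y_t=Y_{\{1,\dots,t\}}$. If $s\leq s_j$, then \eqref{e:fit} eventually holds at every step, and \eqref{e:nested} gives $G(s)\leq8s_j$. Together with $G\leq2$, this yields $G(s)\leq16s$.
\end{proof}

\begin{corollary}
For \eqref{e:system} and finite-order agents, the supremum of the achievable exponents is $1/\kappa$ for an absent or lossy link, $1/\kappa_0$ over all digital links, and $1$ for an analog link. If $\kappa=\kappa_0$, it is $1/\kappa$ for each digital link.
\end{corollary}
\begin{proof}
An agent may ignore its advice. Also, $G(s)\geq s/2$ for $s\leq1$ under any controller, because two admissible values of $y_t$ at distance $s$ always exist. Now combine Theorems \ref{t:lower} and \ref{t:upper}.
\end{proof}

\begin{remark}
Running the supervisor inside the agent relies on exact real arithmetic and on the prescribed initial state $z_0$. In case (a) the supervisor can also run at the center. Reports and programs are then finite bit strings, and arbitrary finite delays in delivering them leave the bound on $G$ unchanged.
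\end{remark}

\section{Examples}\label{s:examples}
In this section we compute the invariants in closed form. Constant factors that normalize $h$ are omitted.

\begin{proposition}\label{p:values}
The following statements hold.
\begin{enumerate}[leftmargin=*, nosep, label=(\roman*)]
\item Let $h=\sum_i\theta_i\phi_i(x)$ with linearly independent analytic features. Let $p$ be the largest order to which a nonzero combination vanishes at a point of $\X_r$. Then the model is uniform and $\kappa=\kappa_0=p+1$.
\item Suppose that $n$ of the functions $\partial h(\cdot,\theta)/\partial\theta_i$ are linearly independent at an interior point of $\Theta$. Then $\kappa_0\geq p+1$ whenever $d\binom{d+p-1}{d}<n$. In particular, $\kappa_0\geq n$ if $d=1$.
\item Let $d=1$ and $h=\sum_{i=1}^nc_ie^{-(x-b_i)^2}$ with unknown $c_i,b_i\in[-1,1]$. Then the model is uniform and $\kappa=\kappa_0=2n$.
\end{enumerate}
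\end{proposition}
\par Proposition \ref{p:values} is proved in the appendix. The proof and the examples use an elementary bound. Let $\Lambda$ be the norm of the vector of derivatives of order at most $p$ of a function $\psi$ at $x$. Suppose that the derivatives of order $p+1$ are bounded by $M\Lambda$ on $\X$. Taylor's formula and the equivalence of norms on polynomials give
\begin{equation}\label{e:jet}
\max_{\ball(x,a)}\norm{\psi}\geq c\Lambda a^p\quad\text{for } a\leq a',
\end{equation}
where $c,a'>0$ depend only on $M,p,d$.

\begin{example}[The cost of a richer model]
For a scalar agent with the features $1,x,\dots,x^{q-1}$, the optimal error has exact order $s^{1/q}$. For a Gaussian network with $n$ units and unknown centers, it has exact order $s^{1/(2n)}$. Both statements hold with no link, with a lossy link, and at every finite rate.
\end{example}

\par In the remaining examples $d=1$ and $0\in\X_r$.

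\begin{example}[Every rational exponent occurs]
Let $h=\theta^m+\theta^lx^{2m}$ with integers $m\geq l\geq1$ and $\Theta=[0,1]$. Two models differ everywhere by at least $|\theta^m-\theta'^m|$, so the limits in \eqref{e:kappa} equal $1$ when $\theta>0$. When $\theta=0$, the distance $D$ has order $\theta'^l$ and $\omega\geq\theta'^m$. This order of $\omega$ is attained at $x=0$ with $a=D$. Hence $\kappa=\kappa_0=m/l$.
\end{example}

\begin{example}[Finite advice can help]
Let $h=\theta^2+(\theta^3-\theta)x+\theta x^m$ with $m\geq4$ and $\Theta=[-1,1]$. The models $\theta=\pm1$ differ by $2x^m$, so $\kappa\geq m$. On the other hand, $D$ has order $|\theta-\theta'|$, and $\partial_\theta h=2\theta+(3\theta^2-1)x+x^m$ has no zero of order three. Thus \eqref{e:jet} gives $\kappa_0\leq3$. Reliable digital advice raises the optimal exponent from at most $1/m$ to at least $1/3$.
\end{example}

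\begin{example}[Uniformity can fail]\label{ex:nonuniform}
Let $h=\theta^2+\theta^{3m}x+\theta^3x^{m+1}$ with odd $m\geq3$, and let $\Theta$ be a small interval centered at $0$. Fix $\theta$. For $\theta'$ near $\theta$, the difference of the models is everywhere comparable to $D$. For other $\theta'$, it has no zero of order three. Compactness and \eqref{e:jet} give $\kappa\leq2$. Yet $a=D(\theta,-\theta)$ has order $|\theta|^3$, and $\omega(\theta,-\theta;0,a)=O(a^{m+1})$. A lower bound on $\mu$ that is uniform in $\theta$ therefore needs exponent at least $m+1$. Lemma \ref{l:critical} allows Theorem \ref{t:upper} to reach the pointwise exponent nonetheless.
\end{example}

\section{Epilogue}\label{s:epilogue}
We determined the optimal disturbance exponent of finite-order adaptation for every analytic uncertainty model of a fully actuated agent, with and without advice from a center. The results concern worst-case references and losses in the limit of small disturbances, and they give no convergence rate in time. We have not decided when the supremum is attained for nonuniform models, nor how the exponent depends on the alphabet size when $\kappa>\kappa_0$. Underactuated agents, which \cite{source} allows, are not covered. For them a model error must stay hidden along a trajectory, and we expect a different invariant.

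\begin{thebibliography}{99}
\bibitem{source} P.~K. Mishra, T.~Wang, M.~Gazzola, and G.~Chowdhary, ``Centralized model predictive control with distributed adaptation,'' in \emph{IEEE Conf. on Decision and Control}, 2020.
\bibitem{deepMPC} P.~K. Mishra \emph{et al.}, ``Deep model predictive control with stability guarantees,'' arXiv:2104.07171, 2021.
\bibitem{anderson} B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, pp. 247--258, 1985.
\bibitem{tsakalis} K.~S. Tsakalis, ``Bursting scenaria in adaptive algorithms: Performance limitations and some remedies,'' \emph{Kybernetika}, vol.~33, pp. 17--40, 1997.
\bibitem{peterson} B.~B. Peterson and K.~S. Narendra, ``Bounded error adaptive control,'' \emph{IEEE Trans. on Auto. Control}, vol.~27, pp. 1161--1168, 1982.
\bibitem{shahab} M.~T. Shahab and D.~E. Miller, ``Model reference adaptive control with linear-like closed-loop behavior,'' arXiv:2109.10611, 2021.
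\bibitem{kohler} J.~K{\"o}hler, ``Certainty-equivalent adaptive MPC for uncertain nonlinear systems,'' arXiv:2603.17843, 2026.
\bibitem{dads} I.~Karafyllis and M.~Krstic, ``Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties,'' arXiv:2311.07938, 2023.
\bibitem{xieguo} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. on Auto. Control}, vol.~45, pp. 2203--2217, 2000.
\bibitem{liu} Z.~Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740, 2026.
\bibitem{ho} D.~Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.
\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, pp. 413--436, 2004.
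\bibitem{okano} K.~Okano and H.~Ishii, ``Data rate limitations for stabilization of uncertain systems over lossy channels,'' arXiv:1201.1170, 2012.
\bibitem{blum} L.~Blum and M.~Blum, ``Toward a mathematical theory of inductive inference,'' \emph{Information and Control}, vol.~28, pp. 125--155, 1975.
\bibitem{fu} M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. on Auto. Control}, vol.~31, pp. 1097--1103, 1986.
\bibitem{lepski} O.~V. Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, pp. 454--466, 1990.
\bibitem{seung} H.~S. Seung, M.~Opper, and H.~Sompolinsky, ``Query by committee,'' in \emph{Workshop on Computational Learning Theory}, 1992, pp. 287--294.
\bibitem{siegelmann} H.~T. Siegelmann and E.~D. Sontag, ``Analog computation via neural networks,'' \emph{Theoretical Computer Science}, vol.~131, pp. 331--360, 1994.
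\bibitem{vdd} L.~van~den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp. 497--540, 1996.
\bibitem{miller} C.~Miller, ``Expansions of the real field with power functions,'' \emph{Ann. Pure Appl. Logic}, vol.~68, pp. 79--94, 1994.
\bibitem{laskowski} M.~C. Laskowski, ``Vapnik--Chervonenkis classes of definable sets,'' \emph{J. London Math. Soc.}, vol.~45, pp. 377--384, 1992.
\bibitem{sauer} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, pp. 145--147, 1972.
\bibitem{campanato} S.~Campanato, ``Propriet{\`a} di una famiglia di spazi funzionali,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~18, pp. 137--160, 1964.
\end{thebibliography}

\appendix

\begin{proof}[Lemma \ref{l:scale}]
Let $\psi=h(\cdot,\theta)-h(\cdot,\theta')$, and let $P$ be its Taylor polynomial at $x$ of degree $l=\lceil k\rceil-1<k$. The derivatives of $h$ are bounded, so $\norm{\psi-P}\leq C_2a^k$ on $\ball(x,a)$ for all $a\leq1$, with a uniform $C_2$. Hence $\norm{P}\leq(C+C_2)b^k$ on $\ball(x,b)$. By scaling and the equivalence of norms on polynomials, on $\ball(x,a)$ we have
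\[
\norm{P}\leq C_3(a/b)^l(C+C_2)b^k\leq C_3(C+C_2)a^k.
\]
Adding the remainder proves the claim.
\end{proof}

\begin{proof}[Lemma \ref{l:arc}]
Use $\mu_0$ if $k=\kappa_0$, and $\mu$ otherwise. Let $(\theta^*,x^*)$ attain the corresponding maximum in \eqref{e:kappa}. Consider the pairs $(\theta',a)$ in which $\theta'$ is a minimizer at scale $a$. They form a bounded subanalytic set whose closure meets $\{a=0\}$. By \ref{f:curve}, there is an analytic curve $(\theta(\tau),a(\tau))$ with $a(0)=0$ that lies in this set for $\tau>0$. The function $a(\tau)$ is increasing for small $\tau>0$, so we can define $\vartheta(a(\tau))\Let\theta(\tau)$. Then (iii) is immediate, and (i) follows from \ref{f:power} and Lemma \ref{l:scale}.

The analytic function $h(\xi,\theta(\tau))-h(\xi,\theta^*)$ does not vanish identically on $\X$ for small $\tau>0$. It therefore equals $\tau^l\psi(\xi)+O(\tau^{l+1})$ uniformly on $\X$, for an integer $l\geq0$ and an analytic $\psi\not\equiv0$. In particular, $a(\tau)\leq D(\theta^*,\theta(\tau))=O(\tau^l)$. Thus (ii) holds on $\Xi\Let\{\xi\in\X_r\mid\psi(\xi)\neq0\}$, which is dense by the identity theorem.
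\end{proof}

\begin{proof}[Lemma \ref{l:critical}]
Fix a rational $k'\in(\kappa_0,k)$, with $k'>\kappa$ if $k>\kappa$. Let $C'$ be given by Lemma \ref{l:scale} for the exponent $k'$ and the constant $1$. For $z=(\theta,x)$ in $Z\Let\Theta\times\X_r$, put
\[
Q(z)\Let\{\theta'\mid\omega(\theta,\theta';x,b)\leq C'b^{k'}\text{ for all } b\in(0,1]\}.
\]

\emph{Step 1: $Q(z)$ represents boundedly many functions.} Fix $\theta^\circ\in Q(z)$. If $\theta'\in Q(z)$ and $b=D(\theta^\circ,\theta')\in(0,a_0]$, then $\mu_0(\theta^\circ,x,b)\leq2C'b^{k'}$. This is impossible for small $b$, since $k'>\kappa_0$. Hence $\theta'\mapsto h(\cdot,\theta')$ is locally constant on $Q(z)$. By \ref{f:cells} it takes at most $R$ values there, with $R$ independent of $z$. If $k'>\kappa$, its only value is $h(\cdot,\theta)$, because a second value would give $\mu(\theta,x,b)\leq C'b^{k'}$ for all small $b$.

\emph{Step 2: a pointwise bound.} For each $z$ and all small $a$, we claim that every $\theta'$ satisfies
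\begin{equation}\label{e:pointwise}
\omega(\theta,\theta';x,a)\leq a^{k'}\ \Longrightarrow\ \min_{\theta''\in Q(z)}D(\theta',\theta'')\leq a.
\end{equation}
Otherwise there are counterexamples $\theta'_l$ at scales $b_l\to0$, and we may assume $\theta'_l\to\theta^\circ$. Lemma \ref{l:scale} gives $\omega(\theta,\theta'_l;x,b)\leq C'b^{k'}$ for $b\geq b_l$, so $\theta^\circ\in Q(z)$. The distances $b'_l\Let D(\theta^\circ,\theta'_l)$ exceed $b_l$ and tend to $0$. Therefore $\mu_0(\theta^\circ,x,b'_l)\leq2C'(b'_l)^{k'}$, which contradicts $k'>\kappa_0$.

\emph{Step 3: stratification.} Let $\varepsilon(z)$ be the supremum of all $b\leq a_0$ such that \eqref{e:pointwise} holds for every $a<b$. This function is positive and subanalytic. Repeated use of \ref{f:cells} gives compact subanalytic sets $Z=Z_0\supset Z_1\supset\dots\supset Z_M=\emptyset$, with $Z_{M-1}\neq\emptyset$, such that $\varepsilon$ is continuous on each $Z_i\setminus Z_{i+1}$. We put $\dist(z,\emptyset)=\infty$.

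The minimum of $\varepsilon$ on the compact set $\{z\in Z_i\mid\dist(z,Z_{i+1})\geq\delta\}$, taken to be $1$ if the set is empty, is a positive nondecreasing subanalytic function of $\delta$. By \ref{f:power}, there are $c>0$ and $\rho\geq1$ such that, for all $i$ and $\delta\in(0,1]$,
\begin{equation}\label{e:loj}
z\in Z_i,\ \dist(z,Z_{i+1})\geq\delta\ \Longrightarrow\ \varepsilon(z)\geq c\delta^\rho.
\end{equation}

\emph{Step 4: critical indices.} Fix $z=(\theta,x)$. Let $\delta_i=\dist(z,Z_i)$, and for $i<M$ let $z_i$ be a nearest point of $Z_i$. Call $j$ critical if $a_j^k<\delta_i\leq a_j^{1/(2\rho)}$ for some $i$. For a given $i$, this confines $\log(1/a_j)=\lambda^{j-1}\log(1/a_1)$ to an interval whose endpoints have ratio $2\rho k$. So there are at most $M(1+\log_\lambda(2\rho k))$ critical indices.

Let $\mathcal{C}$ contain one parameter for each function represented in $\bigcup_iQ(z_i)$. Then $|\mathcal{C}|\leq MR$. Let $B_0$ be an integer above both bounds. It does not depend on $z$, $C$ or $a_1$.

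Now let $j$ be noncritical, put $a=a_j$, and take the largest $i$ with $\delta_i\leq a^k$. Then $\delta_{i+1}>a^{1/(2\rho)}$. The following inequalities hold uniformly once $a_1$ is small. First, $\dist(z_i,Z_{i+1})\geq\frac12a^{1/(2\rho)}$, so \eqref{e:loj} gives $\varepsilon(z_i)\geq c2^{-\rho}a^{1/2}>a$. Next, write $z_i=(\bar\theta,\bar x)$. Then $\ball(\bar x,a/2)\subset\ball(x,a)$ and $D(\theta,\bar\theta)\leq L_ha^k\leq a/2$. Thus $\omega(\theta,\theta';x,a)\leq Ca^k$ implies
\[
\omega(\bar\theta,\theta';\bar x,a/2)\leq(C+L_h)a^k\leq(a/2)^{k'}.
\]
By \eqref{e:pointwise} at $z_i$, the parameter $\theta'$ is within $D$-distance $a/2$ of $Q(z_i)$, and hence of $\mathcal{C}$. If $k>\kappa$, Step 1 gives $D(\theta',\bar\theta)\leq a/2$, and so $D(\theta',\theta)\leq a$.
\end{proof}

\begin{proof}[Lemma \ref{l:compress}]
Write $j\preceq i$ if $D(\theta_j,\theta_i)\leq4(a_j-a_i)$. This is a partial order, and $j\preceq i$ implies $j\leq i$. Since $a_{j+1}\leq a_j/2$,
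\begin{equation}\label{e:order}
j<i,\ D(\theta_j,\theta_i)\leq2a_j\ \Longrightarrow\ j\preceq i.
\end{equation}
In case (a), let $\Rset_J$ consist of $J$ and all $j<J$ with $j\not\preceq j+1$. In case (b), let $\Rset_J$ consist of the maximal elements of $\{1,\dots,J\}$. In both cases $J\in\Rset_J$, $|\Rset_{J+1}|\leq|\Rset_J|+1$, and every $j\leq J$ satisfies $j\preceq i$ for some $i\in\Rset_J$.

Let $J$ be the first index with $|\Rset_J|=2B_0+1$, or $J=n$ if there is none. Write $\Rset=\Rset_J$, fix an integer $L$ with $\lambda^L\geq k$, and put
\[
\Sset\Let\{1,\dots,J\}\cap\bigcup_{i\in\Rset}\{i,\dots,i+L\}.
\]
Then $|\Sset|\leq B\Let(2B_0+1)(L+1)$, and the first part of (i) holds. In case (a), $j\preceq i$ for every $i$ from $j$ up to the first element of $\Rset$ that is at least $j$. This gives the second part of (i).

For (ii), let $J<n$, so that $|\Rset|=2B_0+1$. Suppose that no $i$ with $i,i+1\in\Sset$ is in conflict at $x$. By Lemma \ref{l:scale}, each such $i$ has $\omega(\theta_i,\theta_{i+1};x,a)\leq C'a^k$ for $a\in[a_i,1]$.

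Take $i\in\Rset$ with $i<J$. Put $i^+=\min(i+L,J)$, and choose $i'\in\Rset$ with $i^+\preceq i'$. Then $i'>i$. Also $D(\theta_{i^+},\theta_{i'})\leq4a_i^k$, because either $i^+=i'=J$ or $a_{i^+}\leq a_i^k$. The triangle inequality gives
\[
\omega(\theta_l,\theta_{i'};x,a)\leq(LC'+4)a^k
\]
for $l\in\{i,i+1\}$ and $a\in[a_i,1]$. Repeating this from $i'$, we reach $J$ in at most $2B_0$ steps. With $C\Let2B_0(LC'+4)$,
\begin{equation}\label{e:chain}
\omega(\theta_l,\theta_J;x,a_i)\leq Ca_i^k,\qquad l\in\{i,i+1\}.
\end{equation}
This bound is trivial for $l=i=J$. The constant $C$ does not depend on $a_1$, so Lemma \ref{l:critical} applies at $(\theta_J,x)$.

In case (a), some $i\in\Rset\setminus\{J\}$ is noncritical. By \eqref{e:chain}, both $\theta_i$ and $\theta_{i+1}$ are within $a_i$ of $\theta_J$. Then $i\preceq i+1$ by \eqref{e:order}, a contradiction. In case (b), at least $B_0+1$ elements of $\Rset$ are noncritical. The models of two of them, $i<i'$, are within $a_i$ and $a_{i'}$ of the same element of $\mathcal{C}$. Then $i\preceq i'$ by \eqref{e:order}, which contradicts maximality.

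For a uniform model, take $\eta<c/C_1$. Let $j<n$ be the first index with $j\not\preceq j+1$, and put $J=j+1$ and $\Sset=\{j,j+1\}$. Then (i) holds by transitivity. Since $D(\theta_j,\theta_{j+1})>2a_j$, we have $\omega(\theta_j,\theta_{j+1};x,a_j)\geq ca_j^\kappa>C_1s_j$ at every $x$, which is (ii). If there is no such $j$, put $J=n$ and $\Sset=\{n\}$.
\end{proof}

\begin{proof}[Lemma \ref{l:realize}]
The real-time part stores at most $B$ models with their indices and scales, and in case (a) at most $B$ samples. Its operations are subanalytic if the lexicographically least maximizer is used in line \ref{al:probe}. A second set of registers holds the previous report and the next program. A program is a list of integers of bounded length. From it the agent obtains $\theta_i$ by division, and $a_i$ by iterating $a\mapsto a^\lambda$ or $a\mapsto a/2$. When the next program is ready, the agent makes two more steps, declares the second to be the last of the epoch, and switches.

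In case (b) the center runs the supervisor. Each message consists of a position in $\{1,\dots,B\}$ and one of three symbols. These spell the next program in unary with separators and idle signs, and the agent reads them with counters.

In case (a) the agent rounds the reported samples to the required precision by counting. Code the memory of the supervisor, namely the epoch number and finitely many list positions, by one integer. One round of the supervisor is then a fixed map between tuples of nonnegative integers of fixed lengths.

Following \cite{siegelmann}, write the countable graph of this map as an infinite word $e_1e_2\dots$, using the digit $1$ for unary notation and $2$ as a separator. Store the constant $\sigma=\sum_le_l4^{-l}$. The piecewise affine map $\sigma\mapsto4\sigma-\lfloor4\sigma\rfloor$ on $[0,1)$ reads one digit per step from a copy of this constant. With finitely many counters, the agent scans the graph until it finds the current argument, and then reads the value. Every epoch is therefore finite.
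\end{proof}

\begin{proof}[Proposition \ref{p:values}]
(i) Suppose a nonzero combination vanishes to order $l$ at $x$. Moving an interior $\theta$ in its direction gives $\mu_0(\theta,x,a)=O(a^{l+1})$. Hence $p$ is finite and $\kappa_0\geq p+1$. By compactness, for combinations with unit coefficient vectors, the derivatives of order at most $p$ have norm bounded below on $\X_r$. Then \eqref{e:jet} gives $\omega\geq cDa^p$ uniformly for small $a$, so $\mu\geq ca^{p+1}$.

(ii) Vary only the $n$ given coordinates, in a neighborhood on which $D$ is comparable to the Euclidean distance, and fix $x\in\X_r$. The map from these coordinates to the derivatives of $h(\cdot,\theta)$ of order less than $p$ at $x$ has $d\binom{d+p-1}{d}<n$ components. At a point $\theta$ where its rank is largest, the constant rank theorem gives a curve through $\theta$ on which the map is constant. For $\theta'$ on this curve, $h(\cdot,\theta')-h(\cdot,\theta)$ vanishes to order $p$ at $x$, and its derivatives of order $p$ are $O(D(\theta,\theta'))$. Hence $\mu_0(\theta,x,a)=O(a^{p+1})$.

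(iii) For distinct centers and nonzero weights, the $2n$ parameter derivatives are linearly independent. So $\kappa_0\geq2n$ by (ii). If $\psi$ is the difference of two models, then $e^{x^2}\psi(x)$ is a sum of $2n$ exponentials with exponents in $[-2,2]$. It solves a monic linear differential equation of order $2n$ with uniformly bounded coefficients. The $C^{2n}$ norm of $\psi$ on $\X$ is therefore at most a fixed multiple of the norm of its derivatives of order less than $2n$ at any $x\in\X_r$. Now \eqref{e:jet} gives $\omega\geq cDa^{2n-1}$ uniformly for small $a$, so $\mu\geq ca^{2n}$.
\end{proof}

\end{document}
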